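\documentclass[11pt,a4paper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,dsfont,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem*{restated}{Proposition~\ref{prop:general}}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathds{1}}

\title{Conditional Coverage of Standardized Residuals\\ by Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standardizing residuals by a learned local covariance lets conformal sets adapt to heteroskedastic noise. Braun, Berta, Jordan and Bach proved that, in multivariate location-scale models, the conditional coverage of these sets converges almost surely to the nominal level. Their proof controls the error of the fitted score and then the error of the conformal threshold. In this work, we give a short proof that controls neither. Coverage depends only on how the test score compares with each calibration score, and a consistent model gets each comparison right from some training size onward. The strong law of large numbers for coin flips and bounded convergence then give the theorem. The argument needs no compactness, uniform eigenvalue bound or strict monotonicity. It also replaces Lipschitz continuity by continuity, and uniform consistency by pointwise consistency.
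\end{abstract}

\section{Introduction}

Conformal prediction turns any fitted model into prediction sets that cover the response with a prescribed probability, on average over the features \citep{vovk2005}. One would like the same guarantee at each value of the features, but informative sets cannot provide it for all distributions \citep{vovk2012,lei2014}. It is therefore natural to ask for models in which it holds in the limit of large samples.

A classical approach divides each residual by an estimate of its local scale \citep{lei2018}. For vector responses, \citet{braun2025} use the Mahalanobis distance of a learned local covariance. Their main theorem (their Proposition~2.2) gives almost sure asymptotic conditional coverage when the true standardized residual is independent of the features, under several regularity conditions.

In this paper, we prove that theorem from one observation: \emph{two convergent sequences with different limits are eventually ordered as their limits are}. The size of the estimation error never enters, so the inequalities used to control it disappear, together with the assumptions that supported them.

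\paragraph{Summary of contributions.} We:
\begin{itemize}
\item Prove the theorem of \citet{braun2025} in full, under weaker hypotheses, using one counting inequality (Section~\ref{sec:main} and Appendix~\ref{app:proofs}).
\item Deduce asymptotic conditional coverage for their missing, partially revealed and projected output scores under Gaussian noise (Section~\ref{sec:extensions}).
\end{itemize}

\paragraph{Related work.}
A score that is independent of the features is known to give conditional coverage; see \citet{dewolf2023} for normalized residuals and \citet{laplante2026} for an equivalence. The work lies in passing from such an oracle score to a fitted one. The usual route compares the fitted score and threshold with their oracle counterparts \citep{lei2018,angelopoulos2024,braun2025}. \citet{min2026} obtain finite-sample bounds in this way, assuming bounded oracle scores, a density lower bound and Lipschitz CDFs. \citet[Lemma~1]{laplante2026} bounds the coverage gap by the Kolmogorov distance between the conditional and marginal laws of the fitted score. These last two bounds concern coverage averaged over the calibration sample.

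The closest argument is that of \citet[Lemma~1 and Theorem~3]{chernozhukov2021}, from whom we take the plan of showing that the normalized rank of the test score converges to a uniform variable. They allow dependent data and obtain convergence in probability, assuming a small average score error, uniform convergence of the empirical CDF and a Lipschitz limiting CDF. To handle two indices at once, we bound an error by its supremum over a tail before averaging. This is the classical device behind the ergodic theorem of \citet{maker1940}; see also \citet{breiman1957}. Our contribution is to apply it to the pairwise comparisons themselves. None of these results is invoked in our proof.

\paragraph{Background on conformal prediction.}
Let $Z=(X,Y)$ be a test pair with $X\in\mathcal X$ and $Y\in\mathcal Y\subseteq\rb^k$. Let $\D_1$ be the training sequence, including any randomness of the learning algorithm, and let $\D_2=(Z_i)_{i\ge1}$ be a calibration sequence of i.i.d.\ copies of $Z$. The three objects $\D_1,\D_2,Z$ are independent. The first $m$ training points produce a real-valued score $S_m(z)$, jointly measurable in $(\D_1,z)$. With $n$ calibration points and $\alpha\in(0,1)$, the split conformal set is
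\[
C_\alpha(x)=\{y\in\mathcal Y: S_m(x,y)\le\hat q_\alpha\},
\]
where $\hat q_\alpha$ is the $\lceil(1-\alpha)(n+1)\rceil$-th smallest of $S_m(Z_1),\dots,S_m(Z_n),+\infty$.

Write $\D=(\D_1,\D_2)$. We study $\PP(Y\in C_\alpha(X)\mid X,\D)$, the coverage at $X$ with the model and the threshold held fixed. This is the quantity treated in the proof of \citet{braun2025}, who leave $\D$ implicit. Remarks~\ref{rem:average} and~\ref{rem:resplit} cover other conventions.

\paragraph{Notation.}
The norm $\|\cdot\|$ is Euclidean, $\one\{\cdot\}$ is an indicator, and $S_k^{++}$ is the set of symmetric positive definite $k\times k$ matrices. The limit $m,n\to\infty$ means $\min(m,n)\to\infty$, with no relation between the two sizes.

\section{Standardized Residuals and Ranks}
\label{sec:main}

\subsection{Method}

Suppose that $Y$ has finite conditional second moments, with mean $f(X)=\E[Y\mid X]$ and covariance $\Sigma(X)=\operatorname{cov}(Y\mid X)\in S_k^{++}$. Given estimates $\hat f_m(x)\in\rb^k$ and $\hat\Sigma_m(x)\in S_k^{++}$, the fitted and oracle Mahalanobis scores are
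\begin{equation}\label{eq:scores}
S_m(x,y)=\|\hat\Sigma_m(x)^{-1/2}(y-\hat f_m(x))\|,
\qquad
S(x,y)=\|\Sigma(x)^{-1/2}(y-f(x))\|.
\end{equation}

For these or any other scores, we use the standard description of coverage by a rank:
\begin{equation}\label{eq:rank}
Y\in C_\alpha(X)\iff
R_{m,n}:=\frac1{n+1}\sum_{i=1}^n\one\{S_m(Z_i)<S_m(Z)\}<1-\alpha .
\end{equation}
Indeed, a number is at most the $r$-th smallest entry of a list exactly when fewer than $r$ entries lie strictly below it, and an integer is less than $\lceil a\rceil$ exactly when it is less than $a$. It therefore suffices to find the limit of $R_{m,n}$, which does not depend on $\alpha$.

\subsection{Theoretical guarantees}

We first state the theorem with its original hypotheses. Both propositions below are proved in Appendix~\ref{app:proofs}.

\begin{proposition}[\citealp{braun2025}, Proposition~2.2]\label{prop:source}
Let $Y=f(X)+T(X)W$, where $T(X)\in S_k^{++}$ and $W$ is centered, independent of $X$, and has covariance $I_k$. Assume that:
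\begin{itemize}
\item[(a)] the conditional CDF of $S(Z)^2$ given $X$ is almost surely $L$-Lipschitz and strictly increasing;
\item[(b)] $\mathcal Y$ is compact, and the eigenvalues of $\Sigma(x)$ are at least $c>0$ for all $x$;
\item[(c)] almost surely, $\hat f_m\to f$ and $\hat\Sigma_m\to\Sigma$ uniformly on $\mathcal X$.
\end{itemize}
Then, for the scores \eqref{eq:scores}, almost surely,
\begin{equation}\label{eq:goal}
\PP(Y\in C_\alpha(X)\mid X,\D)\;\underset{m,n\to\infty}{\longrightarrow}\;1-\alpha
\qquad\text{for all }\alpha\in(0,1).
\end{equation}
\end{proposition}

Our proof uses only two consequences of these hypotheses.

\begin{proposition}\label{prop:general}
Let $S_m$ be any fitted scores and $S$ a fixed real-valued measurable score. Assume that
\begin{itemize}
\item[(i)] $S(Z)$ is independent of $X$ and has a continuous CDF $F$;
\item[(ii)] $S_m(Z)\to S(Z)$ almost surely.
\end{itemize}
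Then \eqref{eq:goal} holds almost surely.
\end{proposition}

In Proposition~\ref{prop:source}, one can consequently delete (b), ask only for continuity in (a), and ask only for almost sure convergence at the random point $X$ in (c). This admits Gaussian noise, which compactness rules out. Continuity cannot be dropped: when $S_m=S$, the coverage equals $F(\hat q_\alpha)$, which cannot approach a level strictly inside a jump of $F$.

\section{Missing, revealed and projected outputs}
\label{sec:extensions}

\citet{braun2025} introduce three further scores. Each is a continuous function of the fitted mean and covariance at $X$, so (ii) holds when these converge almost surely to $f(X)$ and $\Sigma(X)$. If $Y$ is Gaussian given $X$, then (i) holds as well, and Proposition~\ref{prop:general} applies in each case.

\paragraph{Missing outputs.}
Suppose that the set $\mathcal O$ of observed coordinates is nonempty and independent of $Y$ given $X$. The score is the $\chi^2_{|\mathcal O|}$ CDF evaluated at the squared Mahalanobis distance on those coordinates. Its oracle version is uniform given $(X,\mathcal O)$, which we take as the feature.

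\paragraph{Partially revealed outputs.}
Split $Y=(Y^r,Y^h)$ into fixed revealed and hidden blocks. The score is the Mahalanobis distance of $Y^h$ under its Gaussian conditional law given $(X,Y^r)$. Taking $(X,Y^r)$ as the feature, the squared oracle score has conditional law $\chi^2_{\dim Y^h}$.

\paragraph{Projection of the outputs.}
For $M\in\rb^{p\times k}$ of rank $p$, the oracle score standardizes $MY$ by $Mf(X)$ and $M\Sigma(X)M^\top$. Its square has law $\chi^2_p$ given $X$.

\section{Conclusions}

Asymptotic conditional coverage of standardized residuals follows from the eventual correctness of each pairwise comparison. Table~\ref{tab:comparison} shows what this removes from the original proof. Compared with the rank argument of \citet{chernozhukov2021}, it removes the need to measure score errors and to convert them into CDF errors. The proof gives no rate and no uniformity in $x$. The theorem asserts neither, and for finite-sample bounds the quantitative arguments cited above remain useful.

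\begin{table}[ht]
\centering\small
\caption{The steps of the two proofs.}
\label{tab:comparison}
\begin{tabular}{@{}p{0.19\linewidth}p{0.44\linewidth}p{0.29\linewidth}@{}}
\toprule
Task & \citet{braun2025} & This paper\\
\midrule
Fitted scores & Matrix perturbation bounds and uniform continuity on bounded sets & Continuity at one point\\
Calibration sample & Glivenko--Cantelli and a uniform comparison of two empirical CDFs & Strong law for coin flips\\
Threshold & Convergence of empirical quantiles & Not needed\\
Test point & Anti-concentration and Markov's inequality, with an optimized cutoff & Bounded convergence\\
\bottomrule
\end{tabular}
\end{table}

\appendix
\section{Proofs}
\label{app:proofs}

\begin{restated}
If $S(Z)$ is independent of $X$ with continuous CDF $F$, and $S_m(Z)\to S(Z)$ almost surely, then \eqref{eq:goal} holds almost surely.
\end{restated}

\begin{proof}
\emph{Each comparison settles.} Let $\tau_i$ be the last training size at which $Z_i$ is wrongly compared with the test point:
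\[
\tau_i=\sup\big\{m:\ \one\{S_m(Z_i)<S_m(Z)\}\ne\one\{S(Z_i)<S(Z)\}\big\},
\qquad \sup\emptyset=0 .
\]
Almost surely, the scores converge at both $Z$ and $Z_i$, since $(\D_1,Z_i)$ has the law of $(\D_1,Z)$. The two limits are almost surely different, since they are independent with a continuous CDF. Hence $\tau_i<\infty$ almost surely.

\smallskip
\emph{The rank converges.} Put $V=F(S(Z))$. For all integers $m>N$,
\[
|R_{m,n}-V|\le
\bigg|\frac1{n+1}\sum_{i=1}^n\one\{S(Z_i)<S(Z)\}-V\bigg|
+\frac1{n+1}\sum_{i=1}^n\one\{\tau_i>N\}.
\]
The right side does not involve $m$. Given $(\D_1,Z)$, each sum has i.i.d.\ Bernoulli terms, and those of the first have mean $V$. By the strong law of large numbers, almost surely, for every $N$,
\[
\limsup_{m,n\to\infty}|R_{m,n}-V|\le\PP(\tau_1>N\mid\D_1,Z).
\]
Since $\tau_1$ is finite, letting $N\to\infty$ gives $R_{m,n}\to V$ almost surely.

\smallskip
\emph{The coverage converges.} The variable $V$ is uniform on $[0,1]$ and independent of $(X,\D)$. Thus, for almost every $(X,\D)$, under the conditional law of $Y$, the variable $V$ is uniform and $R_{m,n}\to V$ almost surely. Fix such an $(X,\D)$ and any $\alpha$. The event $V=1-\alpha$ is null, so \eqref{eq:rank} and bounded convergence give
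\[
\PP(Y\in C_\alpha(X)\mid X,\D)=\PP(R_{m,n}<1-\alpha\mid X,\D)
\longrightarrow\PP(V<1-\alpha)=1-\alpha .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:source}]
The model gives $\Sigma(X)=T(X)^2$, so $S(Z)=\|W\|$ is independent of $X$. It has no atoms by (a), which gives (i). For fixed $y$, the map $(\mu,A)\mapsto(y-\mu)^\top A^{-1}(y-\mu)$ is continuous on $\rb^k\times S_k^{++}$, so (c) gives (ii).
\end{proof}

The two remarks below concern variants of the statement and are not used above.

\begin{remark}[Averaging over the data]\label{rem:average}
By Fubini's theorem and bounded convergence, we may integrate \eqref{eq:goal} over $\D_2$ or over $\D$. Hence $\PP(Y\in C_\alpha(X)\mid X,\D_1)$ and $\PP(Y\in C_\alpha(X)\mid X)$ also converge almost surely to $1-\alpha$, for all $\alpha$ simultaneously.
\end{remark}

\begin{remark}[Splitting the data anew]\label{rem:resplit}
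We use one growing calibration sequence, as \citet{braun2025} do when they apply the Glivenko--Cantelli theorem. Suppose instead that stage $j$ uses $m_j\to\infty$ training points and $n_j$ i.i.d.\ calibration points independent of them. Different stages may share data, and $Z$ is independent of all the data. The conclusion still holds if $n_j/\log j\to\infty$, which includes splitting $j$ observations in fixed proportions.

To see this, let $Z'$ be a fresh copy of $Z$ and put $\pi_j=\PP(S_{m_j}(Z')<S_{m_j}(Z)\mid\D_1,Z)$. The comparison of $Z'$ with $Z$ settles, so $\pi_j\to V$ almost surely by bounded convergence. Given $Z$ and the model of stage $j$, the rank counts $n_j$ independent Bernoulli variables of mean $\pi_j$. The inequality of \citet{hoeffding1963} therefore gives
\[
\PP\big(|(1+1/n_j)R_{m_j,n_j}-\pi_j|>\varepsilon\big)\le2e^{-2n_j\varepsilon^2},
\]
which is summable in $j$ for every $\varepsilon>0$. By the Borel--Cantelli lemma, $R_{m_j,n_j}\to V$ almost surely, and the last step of the proof is unchanged.
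\end{remark}

\end{document}
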